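# A SHORT PROOF OF THE CHARACTERISATION OF FACTORISATION EQUIVALENCE OF CHAIN GRAPHS

Claude

*Autonomous unpublished manuscript*

Studený, Roverato and Štěpánová proved that, for finite sample spaces with at least two elements each, two chain graphs have the same factorisable densities iff they have the same underlying graph and complexes, that is, iff they are LWF (Lauritzen, Wermuth and Frydenberg) independence equivalent. The densities may have zeros. In this paper we give a short, self-contained proof of this theorem. It needs neither the largest chain graph nor the operation of merging components. Frydenberg's graphical characterisation of independence equivalence is not assumed: it is obtained on the way, by deleting a terminal component from a minimal set of nodes.

*Keywords:* chain graph, complex, ancestral set, moral graph, factorisation equivalence

*AMS Subject Classification:* 62H05, 68T30, 05C90

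## 1. INTRODUCTION

The chain graphs of Lauritzen and Wermuth [6] generalise both undirected and acyclic directed graphs. Different chain graphs may define the same statistical model. For models given by conditional independence, Frydenberg [3] showed that the relevant features of a graph are its underlying graph and its complexes. This extends the criterion of Verma and Pearl [15] for acyclic directed graphs. Another proof is in [1], and Meek and Sadeghi [7] have recently generalised the criterion to separable mixed graphs.

A chain graph also defines a model by factorisation of densities [5, 13]. For strictly positive densities the two interpretations agree [3], and Peña related the respective equivalences of graphs through faithful distributions, both strictly positive discrete [8] and regular Gaussian [9]. If zeros are allowed, factorisation is in general stronger than the Markov property, and a separate argument is required. Studený, Roverato and Štěpánová [14, Theorem 16], following the thesis [12], showed that Frydenberg's conditions also characterise factorisation equivalence, provided that every variable takes finitely many, and at least two, values.

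Theirs is the only earlier proof known to us that covers densities with zeros. It transforms both graphs into the largest chain graph of their equivalence class by repeated feasible merging of components, and verifies that each merging preserves factorisation. It relies on three theorems from [3]: the characterisation of Markov equivalence, the existence of the largest chain graph, and the factorisation of strictly positive Markovian densities. It further relies on the results of Roverato [11] that feasible mergings preserve equivalence and lead to the largest chain graph.

The proof below uses none of these results and constructs no intermediate chain graphs. It is a cycle of three implications.

- Graphs with the same underlying graph and complexes represent the same triplets. This is shown by deleting one terminal component.
- Graphs representing the same triplets have the same factorisable densities. This is shown by one summation.
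- Graphs differing in an edge or a complex are distinguished by a density concentrated on two points.

### 1.1. Structure of the paper

Section 2 contains the definitions and three elementary facts about paths. The first implication is proved in Section 3 and the other two in Section 4, which ends with the main result, Theorem 7. A routine computation with marginal densities is placed in the Appendix.

The theorem belongs to [14], and the equivalence of its two graphical conditions to [3]. Our contribution is the proof, in particular the minimal-set argument of Proposition 3 and the direct passage from represented triplets to factorisation in Proposition 6. Some ingredients are familiar. Lemma 1 collects standard facts; for its part (c) see [14, Fact 1]. Lemma 4 goes back to [3] for strictly positive densities, and its necessity part appears within the proofs of [13, Lemma 3.1] and [14, Proposition 14]. Summing over connected sets of nodes is the usual technique in the study of collapsibility [2]. Densities that copy one value along a path are a classic device (cf. [4]), and treating first an edge and then a complex follows [3]. All these ingredients are proved here, so the references serve only for attribution.

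## 2. BASIC CONCEPTS

### 2.1. Graphical concepts

We consider graphs over a finite non-empty set $N$ in which two distinct nodes are joined by at most one edge, either a *line* $a - b$ or an *arrow* $a\to b$. The *underlying graph* is obtained by turning all arrows into lines. The *components* are the maximal sets connected by lines. A graph $G$ is a *chain graph* if its components can be ordered into a *chain* so that each arrow leads from an earlier component to a later one. The words "earlier" and "later" refer to a fixed chain. The subgraph $G_T$ induced by $T\subseteq N$ is again a chain graph.

The set $\mathrm{pa}_G(D)$ of *parents* of a component $D$ consists of the nodes from which an arrow leads into $D$. A component is *terminal* if no arrow leaves it. In an undirected graph, a set is *complete* if every two of its nodes are adjacent.

A *path* is a sequence of distinct nodes in which consecutive nodes are adjacent. It is *chordless* if no other pair of its nodes is adjacent. It is *descending* if each of its edges is a line or an arrow pointing forwards. A descending path thus never moves to an earlier component. A node is an *ancestor* of $W\subseteq N$ if a descending path, possibly of one node, leads from it to $W$. These nodes form the set $\mathrm{an}_G(W)$. A set $T$ is *ancestral* if $\mathrm{an}_G(T)=T$, that is, if every edge between $T$ and $N\setminus T$ is an arrow out of $T$. An ancestral set is a union of components.

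A *complex* is a chordless path of the form
$$a\to c_1-\cdots-c_s\leftarrow b,\qquad s\ge 1 .$$
A path *contains a complex* if one of its subpaths is a complex. The complexes of $G_T$ are just the complexes of $G$ lying in $T$.

**Lemma 1.** The following holds in every chain graph.

(a) A shortest descending path from one node to another is chordless and contains no complex.

(b) A chordless path that contains no complex and has both ends in an ancestral set $T$ lies in $T$.

(c) Non-adjacent nodes $a\neq b$ are both parents of a component $D$ iff they are the ends of a complex with inner nodes in $D$.

*Proof.* (a) A chord cannot be an arrow pointing backwards, since the path never moves to an earlier component. Any other chord would shorten the path. A complex has two arrows of opposite directions, which a descending path does not have.

(b) Suppose the path leaves $T$. It does so by a forward arrow and later returns by a backward arrow. Hence it has a forward arrow followed, after lines only, by a backward arrow. This subpath is a complex.

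(c) If $a,b$ are parents of $D$, take a shortest path between them with all inner nodes in $D$. It is chordless, its two outer edges are arrows into $D$, and its other edges are lines. The converse is clear. $\square$

### 2.2. Discrete probability measures

Each $i\in N$ has a finite non-empty sample space $\mathsf X_i$, and $\mathsf X_T=\prod_{i\in T}\mathsf X_i$. A *density* is a non-negative function $p$ on $\mathsf X_N$ with sum 1. Its marginal on $\mathsf X_T$ is denoted by $p_T$, with $p_\emptyset=1$. For disjoint $D,P\subseteq N$, a *version of conditional density* is any real function $p_{D|P}$ on $\mathsf X_{D\cup P}$ such that $p_{D\cup P}=p_P\cdot p_{D|P}$. All versions agree where $p_P>0$. The *zero-version* is the one that vanishes where $p_P=0$.

A function on $\mathsf X_T$ *factorises according to* an undirected graph $F$ over $T$ if it is a product of non-negative functions $\varphi_K(x_K)$, where the sets $K$ are complete in $F$.

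### 2.3. The moralisation criterion

Given a chain graph $G$ and $T\subseteq N$, let $M_G(T)$ be the *moral graph* of $G_T$. This is the undirected graph over $T$ in which two distinct nodes are adjacent if they are adjacent in $G$ or are parents, in $G_T$, of the same component of $G_T$. Applying Lemma 1(c) to $G_T$ gives the following description.

**Corollary 2.** Two nodes of $T$ are adjacent in $M_G(T)$ iff they are adjacent in $G$ or are the ends of a complex of $G$ lying in $T$. In particular, $M_G(T)$ depends only on the underlying graph and the complexes of $G$, and it is a subgraph of $M_G(U)$ whenever $T\subseteq U$.

A triplet $\langle A,B|C\rangle$ of pairwise disjoint subsets of $N$ is *represented* in $G$ if every path from $A$ to $B$ in $M_G(\mathrm{an}_G(A\cup B\cup C))$ meets $C$. Two chain graphs over $N$ are *LWF independence equivalent* if they represent the same triplets.

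## 3. DELETING A TERMINAL COMPONENT

Graphs with the same underlying graph and complexes have the same moral graph on every set of nodes. The difficulty is that their ancestral sets differ. We overcome it by showing that a suitably minimal set of ancestors in one graph consists of ancestors in the other graph as well.

**Proposition 3.** Chain graphs $G$ and $H$ over $N$ with the same underlying graph and complexes are LWF independence equivalent.

*Proof.* By Corollary 2 we may write $M(T)$ for both $M_G(T)$ and $M_H(T)$. Suppose that $\langle A,B|C\rangle$ is not represented in $G$, and put $W=A\cup B\cup C$. By symmetry, it is enough to show that the triplet is not represented in $H$.

Choose an inclusion-minimal set $T$, with $W\subseteq T\subseteq N$, such that

- (α) every node of $T$ is an ancestor of $W$ in $G_T$;
- (β) $M(T)$ has a path from $A$ to $B$ avoiding $C$.

This is possible because $\mathrm{an}_G(W)$ has both properties. We claim that every terminal component of $H_T$ meets $W$. Each node of $H_T$ is an ancestor of some terminal component, so the claim gives $T\subseteq\mathrm{an}_H(W)$. The path from (β) then lies in $M(\mathrm{an}_H(W))$, as required.

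Assume that a terminal component $D$ of $H_T$ is disjoint from $W$. Put $T'=T\setminus D$ and $P=\mathrm{pa}_{H_T}(D)$. We show that $T'$ satisfies (α) and (β), contrary to the minimality of $T$.

**I.** *For any $S\subseteq T$, a shortest descending path in $G_S$ from one node of $T'$ to another avoids $D$.*

By Lemma 1(a), the path is chordless and contains no complex in $G$, and hence the same is true in $H$. The set $T'$ is ancestral in $H_T$, so Lemma 1(b) applies.

Taking $S=T$, we obtain (α) for $T'$.

**II.** *The set $P$ is complete in $M(T')$.*

Let $u,v\in P$ be distinct and non-adjacent in $H$. By Lemma 1(c), $H$ has a complex $u\to c_1-\cdots-c_s\leftarrow v$ with inner nodes in $D$. It is also a complex of $G$. By (α), $G_T$ has a descending path from $c_1$ to $W$. Let $w$ be its first node outside $D$.

In $G$, the node $w$ lies in a later component than $u$, and it is reached from $u$ by a descending path with inner nodes in $D$. Step I with $S=D\cup\{u,w\}$ shows that a shortest such path is a single edge. Thus $u\to w$ in $G$. The same argument, starting along $v\to c_s-\cdots-c_1$, gives $v\to w$ in $G$. Since $w\in T'$, the nodes $u$ and $v$ are adjacent in $M(T')$.

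**III.** *The set $T'$ satisfies (β).*

Compute the moral graphs from $H$. As $D$ is terminal in $H_T$, the other components of $H_T$ are the components of $H_{T'}$ and have the same parents there. So every edge of $M(T)$ that is missing in $M(T')$ has both ends in $D\cup P$. By Step II, deleting the nodes of $D$ from the path in (β) leaves a path in $M(T')$. It has the same ends and still avoids $C$. $\square$

**Example 1.** Let $G$ have the arrows $u\to d\leftarrow v$, $u\to w\leftarrow v$ and $d\to w$, and let $H$ be obtained by reversing the last one. For the triplet $\langle u,v|w\rangle$, the node $d$ is an ancestor of $W$ in $G$ but not in $H$. Deleting $D=\{d\}$ destroys one complex with ends $u,v$. Step II finds the other one, which keeps $u$ and $v$ adjacent in the moral graph.

## 4. CHARACTERISATION OF FACTORISATION EQUIVALENCE

### 4.1. Factorisation and ancestral sets

The *closure graph* $\bar G(D)$ of a component $D$ is obtained from the underlying graph of $G_{D\cup\mathrm{pa}_G(D)}$ by making $\mathrm{pa}_G(D)$ complete. We use the concept of factorisation from [14, Definition 1].

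**Definition 1.** A density $p$ *factorises with respect to* a chain graph $G$ if, for some versions of conditional densities,
$$p=\prod_{D}p_{D|\mathrm{pa}_G(D)}, \tag{1}$$
where $D$ runs over the components of $G$, and if for every component $D$
$$p_{D\cup\mathrm{pa}_G(D)}\ \text{ factorises according to }\ \bar G(D). \tag{2}$$
Two chain graphs over $N$ are *factorisation equivalent* relative to $\mathsf X_N$ if the same densities on $\mathsf X_N$ factorise with respect to them.

**Lemma 4.** A density $p$ factorises with respect to $G$ iff $p_T$ factorises according to $M_G(T)$ for every ancestral set $T$ of $G$. In that case, (1) holds for all versions of conditional densities.

The proof, which concerns one graph only, is in the Appendix.

### 4.2. Two-point densities

In this subsection, assume $|\mathsf X_i|\ge2$ for all $i\in N$ and label two elements of each $\mathsf X_i$ by 0 and 1. For $\emptyset\ne S\subseteq N$, let $p^S$ give mass $1/2$ to the configuration of zeros and mass $1/2$ to the configuration equal to 1 on $S$ and 0 elsewhere.

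**Lemma 5.** Let $G$ be a chain graph over $N$.

(a) If $S$ is the set of nodes of a chordless path containing no complex, then $p^S$ factorises with respect to $G$.

(b) If $S\cap\mathrm{an}_G(\{a,b\})=\{a,b\}$ for non-adjacent nodes $a\ne b$, then $p^S$ does not factorise with respect to $G$.

*Proof.* We use Lemma 4 in both parts.

(a) Let $T$ be ancestral. By Lemma 1(b), the set $S\cap T$ is empty or forms a subpath. Hence $p^S_T$ is proportional to the product of the indicators of the following conditions: $x_i=0$ for $i\in T\setminus S$, $x_i\in\{0,1\}$ for $i\in S\cap T$, and $x_i=x_j$ for consecutive nodes $i,j$ of the subpath. This is a factorisation according to $M_G(T)$.

(b) Put $T=\mathrm{an}_G(\{a,b\})$. A component having both $a$ and $b$ as parents is later than both of them, so it is disjoint from $T$. Thus $a$ and $b$ are not adjacent in $M_G(T)$. If $p^S_T$ factorised according to $M_G(T)$, then setting all other coordinates to 0 would give a function of the form $f(x_a)\,g(x_b)$. But this function is positive at $(0,0)$ and $(1,1)$ and vanishes at $(0,1)$, which is impossible. $\square$

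### 4.3. Factorisation equivalence

The following step holds for all finite sample spaces and needs only an inclusion between the classes of represented triplets.

**Proposition 6.** Let $G$ and $H$ be chain graphs over $N$ such that every triplet represented in $H$ is represented in $G$. Then every density on $\mathsf X_N$ that factorises with respect to $G$ factorises with respect to $H$.

*Proof.* Let $p$ factorise with respect to $G$, and let $T$ be ancestral in $H$. By Lemma 4, it suffices to show that $p_T$ factorises according to $M_H(T)$.

Put $U=\mathrm{an}_G(T)$ and $F=M_G(U)$. By Lemma 4, $p_U=\prod_K\varphi_K$ with the sets $K$ complete in $F$. Let $E_1,\dots,E_r$, $r\geq 0$, be the components of $F_{U\setminus T}$, and let $B_j$ be the set of nodes of $T$ adjacent in $F$ to a node of $E_j$. A set $K$ not contained in $T$ meets exactly one $E_j$ and lies in $E_j\cup B_j$. Summing over the variables in $U\setminus T$ therefore gives
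$$p_T(x_T)=\prod_{K\subseteq T}\varphi_K(x_K)\cdot\prod_{j=1}^r\psi_j(x_{B_j}),\qquad \psi_j(x_{B_j})=\sum_{x_{E_j}}\ \prod_{K\cap E_j\neq\emptyset}\varphi_K(x_K).$$

Let $a\ne b$ belong to the same $K\subseteq T$ or to the same $B_j$. They are joined in $F$ by a path with no inner node in $T$. So $\langle a,b\,|\,T\setminus\{a,b\}\rangle$ is not represented in $G$, and hence not in $H$. Since $\mathrm{an}_H(T)=T$, this means that $a$ and $b$ are adjacent in $M_H(T)$. Thus every factor above belongs to a complete set of $M_H(T)$. $\square$

The main result now follows.

**Theorem 7.** Let $\mathsf X_i$, $i\in N$, be finite sample spaces with $|\mathsf X_i|\ge2$. For chain graphs $G$ and $H$ over $N$, the following conditions are equivalent:

(i) $G$ and $H$ have the same underlying graph and complexes;

(ii) $G$ and $H$ are LWF independence equivalent;

(iii) $G$ and $H$ are factorisation equivalent relative to $\mathsf X_N$.

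*Proof.* The implication (i) ⇒ (ii) is Proposition 3, and (ii) ⇒ (iii) is Proposition 6 used in both directions.

Assume (iii). If nodes $a,b$ were adjacent in just one of the graphs, then by Lemma 5 the density $p^{\{a,b\}}$ would factorise with respect to that graph only. So the underlying graphs coincide.

Suppose that some path is a complex in just one of the graphs, and choose a shortest such path. Say it is a complex in $G$, with ends $a,b$ and set of nodes $S$. In $H$, it is chordless and is not a complex. No proper subpath is a complex in $H$ either: by minimality, that subpath would be a complex in $G$, where it has at most one arrow. By Lemma 5(a), $p^S$ factorises with respect to $H$.

In $G$, the inner nodes of the path lie in a component later than both $a$ and $b$, so $S\cap\mathrm{an}_G(\{a,b\})=\{a,b\}$. By Lemma 5(b), $p^S$ does not factorise with respect to $G$. This contradicts (iii), and (i) follows. $\square$

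**Remark.** The assumption $|\mathsf X_i|\ge2$ is needed only for (iii) ⇒ (i). A transformational approach to the inclusion assumed in Proposition 6, using feasible mergings, feasible splittings and additions of edges, is due to Peña [10].

## CONCLUSIONS

The characterisation of factorisation equivalence for non-trivial finite sample spaces has been derived directly from the definitions, together with Frydenberg's characterisation of LWF independence equivalence. The graphical part of the argument rests on the fact that a chordless path cannot leave an ancestral set and return without forming a complex. The probabilistic part rests on the fact that the triplets $\langle a,b\,|\,T\setminus\{a,b\}\rangle$ control which variables are coupled by marginalising to $T$. The different notion of strong factorisation from [14, Definition 2] has not been considered here.

## APPENDIX: PROOF OF LEMMA 4

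**I.** *Necessity.* Assume (1) and (2). For a component $D$ with $P=\mathrm{pa}_G(D)$, let $k_D$ be the zero-version of $p_{D|P}$. Then $k_D\ge0$ and $\sum_{x_D}k_D\le1$. Moreover, $k_D$ is $p_{D\cup P}$ times a non-negative function of $x_P$, so by (2) it factorises according to $\bar G(D)$.

For an ancestral set $T$, put $q_T=\prod_{D\subseteq T}k_D$. The closure graphs of the components $D\subseteq T$ are subgraphs of $M_G(T)$, so $q_T$ factorises according to $M_G(T)$. It remains to show that $p_T=q_T$.

Where $p>0$, all versions agree and (1) gives $p=q_N$. Hence $p\le q_N$ everywhere. Sum this inequality over the components outside $T$, from the last to the first. The variables being summed occur each time in only one remaining factor $k_D$, so we obtain $p_T\le q_T$. Summing $q_T$ in the same way over the components inside $T$ gives $\sum q_T\le1=\sum p_T$. Therefore $p_T=q_T$.

**II.** *Sufficiency.* Let $D_1,\dots,D_m$ be a chain and fix $j$. Put $D=D_j$, $P=\mathrm{pa}_G(D)$, $R=D_1\cup\dots\cup D_{j-1}$ and $T=R\cup D$. The set $T$ is ancestral and $D$ is terminal in $G_T$. Hence each complete set of $M_G(T)$ meeting $D$ is a complete set of $\bar G(D)$. Collecting the factors of $p_T$ accordingly, we get
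$$p_T=f(x_R)\cdot g(x_{D\cup P}),$$
where $f\ge0$ and $g$ factorises according to $\bar G(D)$. Put $\bar f(x_P)=\sum_{x_{R\setminus P}}f$ and $\bar g(x_P)=\sum_{x_D}g$. Then
$$p_{D\cup P}=\bar f\, g,\qquad p_R=f\,\bar g,\qquad p_P=\bar f\,\bar g .$$
As $P$ is complete in $\bar G(D)$, the first equality gives (2).

Where $p_P>0$, every version of $p_{D|P}$ equals $g/\bar g$, and so $p_T=p_R\cdot p_{D|P}$. Where $p_P=0$, this identity holds too, because both $p_T$ and $p_R$ vanish. Applying it for $j=m,\dots,1$ yields (1) for every choice of versions. $\square$
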